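\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amsfonts, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}

\title{The least favorable noise of small variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A least favorable noise for a square-integrable signal $X$ is an independent, centered $Y$ of variance at most $\epsilon^2$ which maximizes $E(X-E[X|X+Y])^2$. We determine it exactly, for all sufficiently small $\epsilon$, for a large class of bounded signals. Suppose that the density of $X$ is smooth and positive inside an interval, satisfies a shape condition at the endpoints, and avoids one explicit degeneracy. Then the least favorable noise is unique in law and takes exactly two values. This holds for every Beta law with both parameters above $2$, and fails when both lie in $(1,2)$. For smooth densities that vanish at the endpoints like powers greater than one, we prove uniqueness and bound the number of atoms with no non-degeneracy assumption. For an arbitrary signal, we identify the $\epsilon^4$ coefficient of the optimal value, which may be infinite, as the minimum of a Fisher-type information over L\'evy processes. If it is finite and the characteristic function of $X$ vanishes on no interval, random walks with least favorable steps converge to the minimizing process.
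\end{abstract}

\section{Introduction}

Let $X$ be a non-degenerate signal with variance $\sigma^2<\infty$ and characteristic function $\varphi$. Which independent additive noise of variance at most $\epsilon^2$ makes $X$ hardest to recover in mean square? Ernst, Kagan and Rogers \cite{EKR} called such a noise least favorable. They gave conditions for verifying a candidate, solved the problem for infinitely divisible $X$, and showed by example that the answer can otherwise be complicated. The same problem arises in jamming. There Akyol, Rose and Ba\c{s}ar \cite{ARB}, building on \cite{AVR}, solved it when $\varphi^{\epsilon^2/\sigma^2}$ is a characteristic function, and described the remaining case as open. Huang \cite{Huang} then proved that a least favorable noise always exists.

These results leave open what the least favorable noise \emph{is} when $X$ is not infinitely divisible, as is the case for every bounded signal. We address this question for small $\epsilon$, the regime in which $Y$ is a perturbation of $X$.

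To state the problem precisely, call $Y$ a \emph{noise} if it is square-integrable, centered and independent of $X$. We write $t=\epsilon^2$ throughout, and set
\[
e(Y):=E\big(X-E[X|X+Y]\big)^2,\qquad M(t):=\sup\{e(Y): Y\text{ a noise},\ EY^2\le t\}.
\]
The function $L(X,\epsilon)=\inf_Y \mathrm{var}\,E[X|X+Y]$ of \cite{Huang} equals $\sigma^2-M(t)$. By \cite[Theorems 4 and 7]{Huang}, the supremum is attained and every maximizer $\hat Y_\epsilon$ has variance $t$. Predicting $X$ from $Z=X+Y$ is equivalent to predicting $Y$. Hence, whether or not $Y$ is centered,
\begin{equation}\label{eq:pyth}
e(Y)=E\big(Y-g(Z)\big)^2-E\big(E[Y|Z]-g(Z)\big)^2
\end{equation}
for every Borel function $g$ of at most linear growth.

Our main result, Theorem \ref{thm:two}, is an exact solution. Let $X$ have a density $f$ that is positive and $C^2$ inside a bounded interval and satisfies the endpoint conditions in (A) and (B) below. These allow $f$ to vanish like any power greater than one, or like a bump function. With $\rho=-f'/f$, exclude the case in which both $\int f''\rho'\le0$ and $\int f'\rho'=0$. Then, for all $\epsilon$ below a threshold depending on $f$, \emph{the least favorable noise is unique in law and takes exactly two values}. If $f$ is also symmetric, the noise is a fair coin toss $\pm\epsilon$. Otherwise it can be very skewed, with one value of larger order than $\epsilon$ (Proposition \ref{prop:location}). For smooth densities with power-law endpoints and finite Fisher information, Theorem \ref{thm:finite} gives uniqueness and finitely many atoms even in the excluded case.

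The proof has three steps.
\begin{enumerate}[(i)]
\item The support of $\hat Y_\epsilon$ shrinks to $0$, and the risk function of the optimal predictor is tangent to a single parabola at every point of the support.
\item A divided difference of this risk function, taken at nodes that include both extreme points of the support, is a multiple of the integral of a local average of a derivative of $f$ against $dE[Y|Z=z]$.
\item A third support point would make one such integral vanish, and its sign rules this out.
\end{enumerate}
The identity in (ii) is exact. This matters because $E[Y|Z=z]$ has no uniform expansion in $\epsilon$ near the endpoints, and the endpoints can decide the answer.

Our second result concerns every signal. Theorem \ref{thm:expansion} shows that
\[
\lim_{\epsilon\to0}\frac{L(X,\epsilon)-\sigma^2+\epsilon^2}{\epsilon^4}=I(X)\in(0,\infty],
\]
where $I(X)$ is the minimum of a Fisher-type information of $X$ over all standardized L\'evy processes. If $I(X)<\infty$ and $\varphi$ vanishes on no interval, the minimizing process is unique and is the limit of random walks with steps $\hat Y_\epsilon$ (Theorem \ref{thm:levy}). In this sense the infinitely divisible solution of \cite{EKR} persists for signals that are not infinitely divisible.

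Several earlier results are related to ours. Two-point least favorable priors are classical when a parameter is confined to a short interval \cite{CS,DasGupta}. In that setting the constraint supplies the two points, whereas here the support is free. Optimality conditions of the kind in (i) are standard for least favorable priors (see \cite{EKR,DPBS}), and counting tangencies is familiar from Chebyshev systems \cite{KS}. Wu and Verd\'u \cite{WV} studied $e(\epsilon Y)$ for a \emph{fixed} $Y$, and found under regularity conditions that its second-order term is given by the Fisher information of $X$. For particular L\'evy processes, our information reduces to quantities in \cite{CR,JM,BJKM}. It is also close to the mixtures of shifts in \cite{Kiefer}, and its definition uses the Stein operator for infinitely divisible laws \cite{AH}.

Section \ref{sec:conditions} carries out steps (i) and (ii), and Section \ref{sec:support} contains the exact results. Section \ref{sec:expansion} treats arbitrary signals and can be read independently. Three supplementary propositions are proved in the Appendix.

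\section{Optimality conditions for a bounded signal}\label{sec:conditions}

This section leads to Proposition \ref{prop:identity}, the identity behind our exact results. After an affine change of variables, a bounded signal has range $[-1,1]$; we do not center it. Here and in Section \ref{sec:support} we assume the following.
\begin{enumerate}
\item[(A)] $X$ has a density $f$ that is continuous on $\R$, positive and $C^2$ on $(-1,1)$, and zero elsewhere. For some $r_0\in(0,1/2)$, it is log-concave on $(-1,-1+2r_0)$ and on $(1-2r_0,1)$.
\end{enumerate}
Then $f'\neq0$ near $\pm1$, and $f$ is absolutely continuous. Derivatives of $f$ are set to $0$ outside $(-1,1)$, and $\rho=-f'/f$ inside.

For a square-integrable $Y$ independent of $X$, put
\[
p(z)=Ef(z-Y),\qquad q(z)=E[Yf(z-Y)].
\]
Let $h=q/p$ where $p>0$, and $h(z)=z$ elsewhere. Thus $h(Z)=E[Y|Z]$ and $|h(z)-z|\le1$. The risk function
\[
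R(y):=\int (y-h(z))^2f(z-y)\,dz
\]
satisfies $0\le R\le4$ and has a bounded continuous derivative. We write $S$ for the support of $Y$. When $S$ is bounded, we write
\[
-a=\min S,\qquad b=\max S,\qquad U=(-1-a,\,1+b).
\]
If $a+b<2$, then $p>0$ and $-a\le h\le b$ on $U$.

\begin{lemma}\label{lem:contact}
Fix $\delta\in(0,1)$. For all sufficiently small $\epsilon$, every least favorable noise has $S\subset[-\delta,\delta]$, and there is a quadratic polynomial $Q$ such that
\[
R=Q\ \text{ and }\ R'=Q'\ \text{ on }S,\qquad R\le Q\ \text{ on }[-a,b].
\]
\end{lemma}

\begin{proof}
As an infimum of linear functionals, $e$ is concave in the law of $Y$. So $M$ is concave and nondecreasing, with $M(0)=0$. Let $\lambda$ be its right derivative at $t$, let $c=M(t)-\lambda t\ge0$, and let $Q(y)=c+\lambda y^2$. Every square-integrable $Y'$ independent of $X$ satisfies $e(Y')\le M(EY'^2)\le EQ(Y')$. Equality holds for a least favorable $Y$, so $E(R-Q)(Y)=0$.

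Let $Y_\eta$ converge weakly to $Y$ as $\eta\downarrow0$, with corresponding functions $p_\eta$ and $h_\eta$. Put
\[
m_\eta(z):=E[(Y_\eta-h(z))f(z-Y_\eta)]=(h_\eta(z)-h(z))\,p_\eta(z).
\]
By \eqref{eq:pyth} with $g=h$,
\begin{equation}\label{eq:perturb}
E(R-Q)(Y_\eta)\le ER(Y_\eta)-e(Y_\eta)=\int|h_\eta-h|\,|m_\eta|\,dz .
\end{equation}
We have $|h_\eta-h|\le2$, and $h_\eta\to h$ on $\{p>0\}$. Hence the right side is $o(\eta)$ whenever
\begin{equation}\label{eq:admissible}
m_\eta/\eta\ \text{ converges in $L^1(\R)$ to a function that vanishes on }\{p=0\}.
\end{equation}

First let $Y_\eta$ have law $(1+\eta g)\,dP_Y$, where $g$ is bounded and $Eg(Y)=0$. Then $m_\eta/\eta$ does not depend on $\eta$, and \eqref{eq:admissible} holds. Using both $g$ and $-g$, we get $E[g(Y)(R-Q)(Y)]=0$. So $(R-Q)(Y)$ is a.s.\ constant, and therefore zero. By continuity, $R=Q$ on $S$.

Next let $Y_\eta=Y+\eta g(Y)$ with $g$ bounded. The map $y\mapsto(y-h(\cdot))f(\cdot-y)$ is differentiable into $L^1(\R)$, with bounded derivative. Thus $m_\eta/\eta$ converges in $L^1(\R)$ to
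\[
E\big[g(Y)\{f(z-Y)-(Y-h(z))f'(z-Y)\}\big].
\]
This vanishes when $p(z)=0$, since then $|z-Y|\ge1$ a.s. It follows that $E[g(Y)(R'-Q')(Y)]=0$, and so $R'=Q'$ on $S$.

We now localize $S$. The symmetric noise $Y'=\pm\epsilon$ satisfies
\[
t-e(Y')\le\epsilon\,E\big|E[Y'|X+Y']\big|=\frac t2\int|f(z-\epsilon)-f(z+\epsilon)|\,dz=o(t).
\]
Since $M(t)\le t$, we obtain $M(t)/t\to1$, and then $1\ge\lambda\ge(M(2t)-M(t))/t\to1$. On $S$ we have $\lambda y^2\le R(y)\le4$, so $S$ is uniformly bounded for small $\epsilon$.

Suppose that $b\to b_0>0$ along some sequence of least favorable noises with $\epsilon\to0$. Since $|q|\le\epsilon\|f\|_\infty$ and $p\to f$ uniformly, $h\to0$ locally uniformly on $(-1,1)$. Hence $b-h(x+b)\to b_0$ for $-1<x<1-b_0$. For all $x\in(-1,1)$ we also have $0\le b-h(x+b)\le1-x$. Therefore
\[
\limsup R(b)\le E\min(b_0,1-X)^2<b_0^2,
\]
which contradicts $R(b)\ge\lambda b^2$. So $b\to0$, and likewise $a\to0$.

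Finally, for $y\in[-a,b]$ let $Y_\eta$ have law $(1-\eta)P_Y+\eta\delta_y$. Then $m_\eta/\eta=(y-h)f(\cdot-y)$ vanishes outside $U$, and \eqref{eq:perturb} gives $R(y)\le Q(y)$.
\end{proof}

We need two facts about the regression function $h$.

\begin{lemma}\label{lem:regression}
Let $Y$ be a noise of variance $t>0$ with $S\subset[-\delta,\delta]$, where $\delta<r_0$. Then $h$ is continuous and of bounded variation on $U$, and nondecreasing on each component of $U\cap\{|z|\ge1-r_0\}$. Moreover, $h'/t\to\rho'$ locally uniformly on $(-1,1)$ as $\delta\to0$, uniformly in $Y$.
\end{lemma}

\begin{proof}
Let $z<z'$ lie in one such component. For $y<y'$ in $S$, log-concavity gives
\[
f(z-y)f(z'-y')\ge f(z-y')f(z'-y).
\]
Multiply the difference by $y'-y$ and integrate over $\{y<y'\}$ against $P_Y\otimes P_Y$. The result is $p(z)q(z')\ge q(z)p(z')$, that is, $h(z')\ge h(z)$. Since $h$ is bounded and continuous on $U$, and $C^1$ on $[-1+r_0,1-r_0]$, it has bounded variation.

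Because $EY=0$,
\begin{equation}\label{eq:q}
q(z)=-E\Big[Y^2\int_0^1f'(z-uY)\,du\Big].
\end{equation}
So $q/t\to-f'$ and $p\to f$ in $C^1$ on compact subsets of $(-1,1)$. The last assertion follows.
\end{proof}

We write $k[x_0,\dots,x_j]$ for a divided difference of a function $k$; see \cite{deBoor}. If no node occurs more than twice, it is a linear combination of values of $k$ and $k'$ at the nodes. It annihilates polynomials of degree less than $j$. The divided difference of $(y-x_0)k(y)$ at $x_0,\dots,x_j$ equals $k[x_1,\dots,x_j]$. If $k^{(j-1)}$ is absolutely continuous and the nodes are not all equal, the Hermite--Genocchi formula states that
\begin{equation}\label{eq:HG}
k[x_0,\dots,x_j]=\frac1{j!}\,E\,k^{(j)}\Big(\sum_i D_ix_i\Big),
\end{equation}
where $(D_0,\dots,D_j)$ is uniform on the probability simplex.

Let $N$ be a list of $j\ge2$ points of $[-a,b]$ that contains $-a$ and $b$ once each, and no point more than twice. For $s\in U$ define
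\begin{gather*}
k_s(y)=P(X+y>s),\qquad \theta(s)=\frac{b-h(s)}{a+b}\in[0,1],\\
K_s(N)=\theta(s)\,k_s[b,N]+(1-\theta(s))\,k_s[-a,N].
\end{gather*}
Whenever \eqref{eq:HG} applies, $K_s(N)$ is an average of
\begin{equation}\label{eq:average}
\frac{(-1)^{j-1}}{j!}\,f^{(j-1)}(s-y)
\end{equation}
with respect to a probability distribution on $y\in[-a,b]$.

\begin{proposition}\label{prop:identity}
For all sufficiently small $\epsilon$, every least favorable noise satisfies
\begin{equation}\label{eq:identity}
R[-a,b,N]=-2\int_UK_s(N)\,dh(s).
\end{equation}
Both sides vanish if all entries of $N$ lie in $S$. If $f$ is $C^{j-1}$ on $(-1,1)$, then for fixed $j$ and $r\in(0,1)$, as $\epsilon\to0$,
\begin{equation}\label{eq:interior}
\frac1t\int_{|s|\le1-r}K_s(N)\,dh(s)\longrightarrow\frac{(-1)^{j-1}}{j!}\int_{|s|\le1-r}f^{(j-1)}(s)\rho'(s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $h_0$ be the limit of $h$ at the left end of $U$. For $z\in U$,
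\[
(y-h(z))^2=(y-h_0)^2-2\int_{-1-a}^z(y-h(s))\,dh(s).
\]
Integrating against $f(z-y)\,dz$ gives, for $y\in[-a,b]$,
\[
R(y)=(y-h_0)^2-2\int_U(y-h(s))\,k_s(y)\,dh(s).
\]
This formula can be differentiated once under the integral sign, so we can take divided differences at $(-a,b,N)$ in it. There are at least four nodes, so the quadratic term disappears. Since
\[
y-h(s)=\theta(s)(y+a)+(1-\theta(s))(y-b),
\]
the integrand contributes $K_s(N)$. This proves \eqref{eq:identity}.

If all the nodes lie in $S$, Lemma \ref{lem:contact} gives $R[-a,b,N]=Q[-a,b,N]=0$. The limit \eqref{eq:interior} follows from \eqref{eq:average} and Lemma \ref{lem:regression}, because $a,b\to0$.
\end{proof}

\section{Support of the least favorable noise}\label{sec:support}

We now use Proposition \ref{prop:identity} to count the points of $S$. Our condition at the endpoints is
\begin{enumerate}
\item[(B)] $f'(x)\to0$ and $f''(x)/|f'(x)|\to+\infty$ as $|x|\uparrow1$.
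\end{enumerate}
It makes $f'$ absolutely continuous on $\R$. Define
\[
\omega=\int_{-1}^1f''\rho'\,dx,\qquad \tau=-\int_{-1}^1f'\rho'\,dx,
\]
and let $\omega_r$ and $\tau_r$ be the same integrals over $|x|\le1-r$. Under (A) and (B), both $f''$ and $\rho'$ are nonnegative near $\pm1$, so $\omega\in(-\infty,\infty]$. If $\omega<\infty$, then (B) shows that $\tau$ converges absolutely.

\begin{theorem}\label{thm:two}
Assume (A) and (B). Suppose that either $\omega>0$, or $\omega\le0$ and $\tau\ne0$. Then there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the least favorable noise is unique in law and takes exactly two values. Its law is
\[
\frac b{a+b}\,\delta_{-a}+\frac a{a+b}\,\delta_b,
\]
where $(a,b)$ is the unique minimizer of
\begin{equation}\label{eq:onedim}
\frac1{a+b}\int\frac{(f(z-b)-f(z+a))^2}{af(z-b)+bf(z+a)}\,dz
\end{equation}
over $a,b>0$ with $ab=\epsilon^2$ (here $0/0=0$). If $f$ is even, then $a=b=\epsilon$.
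\end{theorem}

\begin{proof}
Suppose that, along a sequence $\epsilon\to0$, there are least favorable noises with a third support point $y\in(-a,b)$. We show that $\omega\le0$ and $\tau=0$.

Put $N_2=(-a,b)$, $N_3=(-a,b,y)$ and $U_r=U\cap\{|s|>1-r\}$. By Proposition \ref{prop:identity},
\begin{equation}\label{eq:edges}
\frac1t\int_{U_r}K_s(N_2)\,dh(s)\to-\frac{\tau_r}2,\qquad
\frac1t\int_{U_r}K_s(N_3)\,dh(s)\to-\frac{\omega_r}6 .
\end{equation}
Fix $\Lambda>0$. Let $r<r_0$ be so small that $f''\ge\Lambda|f'|$ for $|x|>1-2r$. Then let $\epsilon$ be so small that $a+b<\min(r,1/\Lambda)$. We claim that
\begin{equation}\label{eq:compare}
K_s(N_3)\ge\frac\Lambda{16}\,|K_s(N_2)|\qquad(s\in U_r).
\end{equation}

For such $s$, the function $k=k_s$ satisfies $k'''\ge\Lambda|k''|$ a.e.\ on $[-a,b]$. Given $x\ne y$ in $[-a,b]$, let $\mu$ be the mean of $k'''$ on the segment joining $x$ to $(x+y)/2$. On that segment, $|k''|\ge|k''(x)|-\mu(a+b)$. Hence $\mu\ge\Lambda|k''(x)|-\mu$, and
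\[
\int_0^1(1-u)^2k'''(x+u(y-x))\,du\ge\frac\mu8\ge\frac\Lambda{16}|k''(x)| .
\]
Let $(x_0,x_1,x_2)$ be either $(b,N_2)$ or $(-a,N_2)$, and let $\Xi=\sum_{i=0}^2D_ix_i$ be as in \eqref{eq:HG}. In the formula with four nodes, the last weight has density $3(1-u)^2$. Conditioning on it gives
\begin{align*}
k[x_0,x_1,x_2,y]&=\frac12E\int_0^1(1-u)^2k'''(\Xi+u(y-\Xi))\,du\\
&\ge\frac\Lambda{32}E|k''(\Xi)|\ge\frac\Lambda{16}\big|k[x_0,x_1,x_2]\big| .
\end{align*}
Averaging with the weights $\theta(s)$ and $1-\theta(s)$ proves \eqref{eq:compare}.

By Lemma \ref{lem:regression}, $dh$ is a positive measure on $U_r$. So \eqref{eq:edges} and \eqref{eq:compare} give
\[
-\frac{\omega_r}6\ge\frac\Lambda{32}|\tau_r|
\]
for all sufficiently small $r$. Letting $r\to0$, we find that $\omega\le0$ and $-\omega/6\ge\Lambda|\tau|/32$. Since $\omega$ is finite and $\Lambda$ is arbitrary, $\tau=0$. This is the excluded case.

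Thus, for small $\epsilon$, every least favorable noise has exactly two values. By concavity, the average of two least favorable laws is least favorable. The two laws therefore have the same support and, being centered, coincide. For a two-point noise of variance $t$, the quantity $t-e(Y)=\int q^2/p$ is $t^2$ times \eqref{eq:onedim}. Finally, if $f$ is even, uniqueness forces the noise to be symmetric.
\end{proof}

For densities with power-law endpoints we can dispense with the condition on $\omega$ and $\tau$, if we allow more atoms. Let
\begin{equation}\label{eq:power}
f(x)=(1-x)^\alpha(1+x)^\beta\,w(x),\qquad |x|<1,
\end{equation}
where $w$ is positive and $C^\infty$ on $[-1,1]$. Condition (A) holds when $\alpha,\beta>0$. Condition (B) holds when $\alpha,\beta>1$, which is exactly when $X$ has finite Fisher information.

\begin{theorem}\label{thm:finite}
Let $f$ be of the form \eqref{eq:power} with $\alpha,\beta>1$. For all sufficiently small $\epsilon$, the least favorable noise is unique in law and takes at most
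\[
n=\Big\lceil\frac{\min(\alpha,\beta)+1}2\Big\rceil
\]
values.
\end{theorem}

\begin{proof}
We have $n\ge2$ and $2n-3<\min(\alpha,\beta)\le2n-1$. By the first inequality, $f^{(2n-3)}$ is absolutely continuous on $\R$. Also, $f^{(2n-2)}$ is asymptotic to a positive multiple of $(1-x)^{\alpha-2n+2}$ at $1$, and of $(1+x)^{\beta-2n+2}$ at $-1$. Since $\rho'$ is of order $(1-|x|)^{-2}$ at both endpoints, the second inequality gives
\[
\int_{|x|\le1-r}f^{(2n-2)}\rho'\,dx\to+\infty\qquad(r\to0).
\]
Fix $r<r_0$ such that this integral is positive and $f^{(2n-2)}\ge0$ for $|x|>1-2r$.

Suppose that $S$ has at least $n+1$ points along a sequence $\epsilon\to0$. Form $N$ from $-a$, $b$, one further point of $S$ taken once, and $n-2$ others taken twice. Then $j=2n-1$. By \eqref{eq:average} and Lemma \ref{lem:regression}, the integral of $K_s(N)\,dh(s)$ over $U_r$ is nonnegative. By \eqref{eq:interior}, the integral over the rest of $U$ is positive for small $\epsilon$. But Proposition \ref{prop:identity} says that their sum is zero. Hence $S$ has at most $n$ points.

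For uniqueness, let $P_1$ and $P_2$ be least favorable laws. Their average is least favorable. Let $y_1<\dots<y_m$ be its atoms, and let $h$, $R$ and $Q$ be its associated functions. Then $\int R\,dP_i=\int Q\,dP_i=M(t)$. By \eqref{eq:pyth}, $h$ is also a regression function for $P_i$. So the masses $\pi_1,\dots,\pi_m$ of either law satisfy
\[
\sum_l\pi_l\,(y_l-h(z))f(z-y_l)=0\qquad\text{for a.e.\ }z.
\]
Take $l\ge2$ and $z$ slightly larger than $y_l-1$. The terms with index above $l$ vanish, while $f(z-y_l)>0$ and $h(z)<y_l$. Thus $\pi_l$ is a fixed linear function of $\pi_1,\dots,\pi_{l-1}$. The two mass vectors are therefore proportional, and $P_1=P_2$.
\end{proof}

\begin{remark}
Theorem \ref{thm:two} covers every Beta law with both parameters above $2$, that is, \eqref{eq:power} with constant $w$ and $\alpha,\beta>1$. If $\min(\alpha,\beta)\le3$, then $\omega=\infty$. Otherwise, two integrations by parts give
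\[
\omega=E\rho'''(X)=6E\big[\alpha(1-X)^{-4}+\beta(1+X)^{-4}\big]>0 .
\]
In the same way, $\omega=E\rho'''(X)>0$ for the density proportional to $e^{-1/(1-x^2)}$.
\end{remark}

The next two results are proved in the Appendix. The first shows that the atoms need not be of order $\epsilon$.

\begin{proposition}\label{prop:location}
Let $f$ be of the form \eqref{eq:power} with $\alpha,\beta>2$ and $\tau<0$, and put $A=2^\beta w(1)$. Then the atoms in Theorem \ref{thm:two} satisfy
\[
b\sim\big(|\tau|\,\epsilon^2/A\big)^{1/\alpha}\quad(\epsilon\to0),\qquad a=\epsilon^2/b .
\]
The case $\tau>0$ follows by reflection.
\end{proposition}

The second shows that neither (B) nor the condition on $\omega$ and $\tau$ can be removed from Theorem \ref{thm:two}.

\begin{proposition}\label{prop:sharp}
Let $f$ be of the form \eqref{eq:power}.
\begin{enumerate}[(a)]
\item If $\alpha,\beta\in(0,1)$, then for all sufficiently small $\epsilon$ no two-point noise is least favorable.
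\item If $f$ is even, $\alpha>3$ and $\omega<0$, then for all sufficiently small $\epsilon$ there is a least favorable noise with more than two values. Such densities exist for every $\alpha>3$.
\end{enumerate}
\end{proposition}

\section{Expansion of $L(X,\epsilon)$ for an arbitrary signal}\label{sec:expansion}

In this section $X$ is any non-degenerate square-integrable signal. We find the $\epsilon^4$ term of $L(X,\epsilon)$ and describe the limit of $\hat Y_\epsilon$.

By Kolmogorov's representation, centered L\'evy processes $\xi$ with $E\xi_1^2=1$ correspond one-to-one to probability measures $\kappa$ on $\R$, through
\[
Ee^{iu\xi_t}=e^{t\psi_\kappa(u)},\qquad\psi_\kappa(u)=\int\frac{e^{iuy}-1-iuy}{y^2}\,\kappa(dy).
\]
Brownian motion corresponds to $\kappa=\delta_0$. Let $\mathcal H$ be the class of smooth functions with bounded derivative. For $g\in\mathcal H$, the function
\[
G_g(y):=\int_0^1Eg'(X+uy)\,du
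\]
is bounded and continuous, and equals $E[g(X+y)-g(X)]/y$ for $y\ne0$. Define
\[
J_\kappa:=\sup_{g\in C_c^\infty}\Big\{2\int G_g\,d\kappa-Eg(X)^2\Big\},\qquad I(X):=\inf_\kappa J_\kappa .
\]
Thus $J_{\delta_0}$ is the classical Fisher information of $X$.

By the Riesz representation theorem, $J_\kappa<\infty$ if and only if there is $\rho_\kappa\in L^2(P_X)$ with
\begin{equation}\label{eq:score}
E[\rho_\kappa(X)g(X)]=\int G_g\,d\kappa
\end{equation}
for all $g\in C_c^\infty$. In that case $J_\kappa=E\rho_\kappa(X)^2$, and we call $\rho_\kappa$ the score of $\kappa$. Multiplying $g$ by smooth cutoffs $\chi(x/n)$ and using dominated convergence extends \eqref{eq:score} to $\mathcal H$. In particular $E\rho_\kappa(X)=0$ and $E[X\rho_\kappa(X)]=1$, so that $I(X)\ge\sigma^{-2}$. Taking $g(x)=e^{iux}$ gives
\begin{equation}\label{eq:fourier}
E[\rho_\kappa(X)e^{iuX}]=-i\psi_\kappa'(u)\varphi(u).
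\end{equation}

The first lemma adapts the projection argument behind Stam's inequality \cite{Stam}.

\begin{lemma}\label{lem:levy}
Let $J_\kappa<\infty$, and let $\xi$ be the corresponding process, independent of $X$. Then $e(\xi_t)\ge t/(1+tJ_\kappa)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $Z=X+\xi_t$. By \eqref{eq:fourier}, for every $u$,
\[
E[\xi_te^{iuZ}]=-it\psi_\kappa'(u)e^{t\psi_\kappa(u)}\varphi(u)=tE[\rho_\kappa(X)e^{iuZ}].
\]
So $\xi_t$ and $t\rho_\kappa(X)$ have the same conditional mean given $Z$. The same is then true of their convex combination $(tJ_\kappa\xi_t+t\rho_\kappa(X))/(1+tJ_\kappa)$, whose second moment is $t^2J_\kappa/(1+tJ_\kappa)$. By Jensen's inequality, this bounds $E(E[\xi_t|Z])^2=t-e(\xi_t)$.
\end{proof}

For a noise $Y$ of variance $t$, define the probability measure $\kappa_Y(dy)=t^{-1}y^2P(Y\in dy)$, and put $T=E[Y|Z]/t$. Since $E[Yg(X)]=0$, we have $E[Yg(Z)]=t\int G_g\,d\kappa_Y$ for $g\in\mathcal H$. Applying \eqref{eq:pyth} to $tg$ therefore gives
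\begin{equation}\label{eq:master}
\frac{t-e(Y)}{t^2}=2\int G_g\,d\kappa_Y-Eg(Z)^2+E(T-g(Z))^2 .
\end{equation}

\begin{lemma}\label{lem:compact}
Let $Y_n$ be noises with variances $t_n\to0$ and $(t_n-e(Y_n))/t_n^2\to\ell<\infty$. Then $(\kappa_{Y_n})$ is tight, and every weak limit point $\kappa$ has $J_\kappa\le\ell$.
\end{lemma}

\begin{proof}
For $g\in\mathcal H$ we have $g(X+Y_n)\to g(X)$ in $L^2$. So \eqref{eq:master} implies
\begin{equation}\label{eq:limsup}
\limsup_n\,2\int G_g\,d\kappa_{Y_n}\le\ell+Eg(X)^2 .
\end{equation}
Given $c>0$, choose a smooth $g$ with $0\le g'\le c$ that vanishes on $[-B,B]$ and has slope $c$ outside $[-B-1,B+1]$. For large $B$ we have $Eg(X)^2\le1$. Also $G_g\ge0$ everywhere, and $G_g\ge c/2$ outside some compact set $F$. Hence $\limsup_n\kappa_{Y_n}(\R\setminus F)\le(\ell+1)/c$, which proves tightness. Passing to a weak limit in \eqref{eq:limsup} and taking the supremum over $g$ gives $J_\kappa\le\ell$.
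\end{proof}

\begin{theorem}\label{thm:expansion}
For every non-degenerate square-integrable $X$, the infimum defining $I(X)$ is attained, and
\[
\lim_{\epsilon\to0}\frac{L(X,\epsilon)-\sigma^2+\epsilon^2}{\epsilon^4}=I(X)\in[\sigma^{-2},\infty].
\]
\end{theorem}

\begin{proof}
The ratio equals $(t-M(t))/t^2$, which is at most $I(X)$ by Lemma \ref{lem:levy}. If its lower limit $\ell$ is infinite, there is nothing more to prove. Otherwise, apply Lemma \ref{lem:compact} to least favorable noises along a sequence realizing $\ell$. This gives $\kappa$ with $I(X)\le J_\kappa\le\ell\le I(X)$.
\end{proof}

\begin{theorem}\label{thm:levy}
Suppose that $I(X)<\infty$, and let $\hat Y_\epsilon$ be any least favorable noises.
\begin{enumerate}[(a)]
\item All minimizers of $J_\kappa$ have the same score $\rho_*$, and as $\epsilon\to0$,
\[
E[X|X+\hat Y_\epsilon]=X+\hat Y_\epsilon-\epsilon^2\rho_*(X)+o(\epsilon^2)\quad\text{in }L^2 .
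\]
\item If $\varphi$ vanishes on no interval, the minimizer $\kappa_*$ is unique, and $\kappa_{\hat Y_\epsilon}\to\kappa_*$ weakly. Let $Y_1,Y_2,\dots$ be independent copies of $\hat Y_\epsilon$, and let $m=\lfloor\epsilon^{-2}\rfloor$. Then the processes $\big(\sum_{i\le ms}Y_i\big)_{s\ge0}$ converge in law, in the Skorokhod topology, to the L\'evy process corresponding to $\kappa_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:score}, the scores form a convex subset of $L^2(P_X)$. Such a set has at most one element of least norm, which gives $\rho_*$. By Lemma \ref{lem:compact} and Theorem \ref{thm:expansion}, every sequence $\epsilon\to0$ has a subsequence along which $\kappa_{\hat Y_\epsilon}$ converges to a minimizer. Hence \eqref{eq:master} gives, for $g\in C_c^\infty$,
\[
E(T-g(Z))^2\to I(X)-2E[\rho_*(X)g(X)]+Eg(X)^2=E(\rho_*(X)-g(X))^2 .
\]
So $\limsup\|T-\rho_*(X)\|_2\le2\|\rho_*(X)-g(X)\|_2$, and the right side can be made arbitrarily small. Since $E[X|Z]=Z-tT$, this proves (a).

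By \eqref{eq:fourier}, $\rho_*$ determines $\psi_\kappa'$ on $\{\varphi\ne0\}$ for every minimizer $\kappa$. In (b) this set is dense, so $\psi_\kappa$, and hence $\kappa$, is determined. Weak convergence follows. Moreover,
\[
\big(Ee^{iu\hat Y_\epsilon}\big)^m=\big(1+t\psi_{\kappa_{\hat Y_\epsilon}}(u)\big)^m\to e^{\psi_{\kappa_*}(u)} .
\]
For random walks, convergence of the $m$th position to the time-one law of a L\'evy process implies convergence of the time-rescaled paths to that process \cite[Theorem 16.14]{Kallenberg}.
\end{proof}

The minimizer can be recognized by the following result, which is proved in the Appendix.

\begin{proposition}\label{prop:criterion}
\begin{enumerate}[(a)]
\item If $X$ is bounded, then $J_\kappa=\infty$ for every $\kappa\ne\delta_0$.
\item Suppose that $X$ has a positive continuous density that is monotone near $\pm\infty$, and that $y\mapsto J_{\delta_y}$ is locally bounded. Then a measure $\kappa$ with $J_\kappa<\infty$ is a minimizer if and only if
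\[
\frac{E\rho_\kappa(X+y)}y\ge J_\kappa\qquad\text{for all }y\ne0 .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Let $X$ have density proportional to $e^{-|x|^\gamma}$ with $\gamma\ge1$. The limit in Theorem \ref{thm:levy} is Brownian motion if and only if $\gamma\ge2$. Indeed, for $\gamma<2$ we have $E\rho_{\delta_0}(X+y)/y\to0$ as $y\to\infty$, so the limit has jumps. For $\gamma\ge2$, the derivative of $E\rho_{\delta_0}(X+y)$ is $\gamma(\gamma-1)E|X+y|^{\gamma-2}$. By symmetry and unimodality this is smallest at $y=0$, where it equals $J_{\delta_0}$.
\end{remark}

\begin{remark}
For a bounded signal with finite Fisher information, Proposition \ref{prop:criterion}(a) and Lemma \ref{lem:levy} show that Gaussian noise attains $M(t)$ up to $o(\epsilon^4)$. So Theorem \ref{thm:two} cannot be deduced from the expansion. When $I(X)=\infty$, our results do not determine the order of $L(X,\epsilon)-\sigma^2+\epsilon^2$.
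\end{remark}

\section{Appendix}

We prove Propositions \ref{prop:location}, \ref{prop:sharp} and \ref{prop:criterion}. Constants $C$ do not depend on $\epsilon$.

The first two proofs concern a density \eqref{eq:power} and a two-point noise. In that case
\begin{equation}\label{eq:htwo}
h(s)=t\,\frac{f(s-b)-f(s+a)}{af(s-b)+bf(s+a)},\qquad s\in U,
\end{equation}
and $dh$ is carried by $(-1+b,1-a)$.

Suppose that $a\le b$, and write $d=1-|s|$. If $d\ge2b$ and $y\in[-a,b]$, then $f(s-y)$ is comparable to $f(s)$, and $|f^{(i)}(s-y)|\le Cf(s)d^{-i}$ for $i=1,2$. Put $N_2=(-a,b)$ and $N_3=(-a,b,0)$. By \eqref{eq:q} and \eqref{eq:average},
\begin{equation}\label{eq:dominate}
|h'(s)|\le Ctd^{-2},\qquad|K_s(N_j)|\le Cf(s)d^{1-j}\qquad(d\ge2b,\ j=2,3).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:location}]
Assume at first only that $\tau\ne0$, and consider a sequence $\epsilon\to0$ along which $a\le b$. We split the identity $\int_UK_s(N_2)\,dh(s)=0$ into three parts.

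The function $f(s)d^{-3}$ is integrable. By \eqref{eq:dominate} and dominated convergence, the region $d\ge2b$ contributes $t\tau/2+o(t)$.

For $s<-1+2b$, the function $h$ is monotone with values in $[-a,0]$, and $|K_s(N_2)|\le Cb^{\beta-1}$. This region contributes $O(ab^{\beta-1})=O(tb^{\beta-2})=o(t)$.

For $s>1-2b$, the function $h$ is nondecreasing with values in $[0,b]$, and $0\le K_s(N_2)\le Cb^{\alpha-1}$. Consequently
\begin{equation}\label{eq:right}
-\frac{t\tau}2+o(t)=\int_{1-2b}^{1-a}K_s(N_2)\,dh(s)\in[0,Cb^\alpha].
\end{equation}
Thus $a\le b$ forces $\tau<0$. By reflection, $a\ge b$ along a sequence forces $\tau>0$. Under our hypothesis, therefore, $a<b$ for all small $\epsilon$. Moreover $t=O(b^\alpha)$, so $a/b=t/b^2\to0$.

For fixed $v\in(0,2]$, formula \eqref{eq:htwo} now gives $h(1-vb)=O(a)=o(b)$, while $h(1-a)=b$. So, in the variable $v=(1-s)/b$, the measure $dh/b$ in \eqref{eq:right} converges weakly to the unit mass at $0$. Also,
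\[
b^{-\alpha-1}k_{1-vb}(bu)\to\frac A{\alpha+1}(u+v)_+^{\alpha+1},
\]
together with the first derivative in $u$, uniformly for $|u|\le1$ and $0\le v\le2$. Hence $b^{1-\alpha}k_s[-a,b,b]$ and $b^{1-\alpha}k_s[-a,-a,b]$ converge uniformly to continuous functions of $v$. The values of these functions at $v=0$ are $A\alpha/(\alpha+1)$ and $A/(\alpha+1)$.

Since $\theta=(b-h)/(a+b)$, the integrals of $\theta\,dh$ and $(1-\theta)\,dh$ over this region are both asymptotic to $b/2$. The integral in \eqref{eq:right} is therefore asymptotic to $Ab^\alpha/2$, and $Ab^\alpha\sim|\tau|t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Suppose that two-point noises are least favorable along a sequence $\epsilon\to0$. By Lemma \ref{lem:contact},
\[
R[-a,b,N_3]=\frac{R(0)-Q(0)}{a^2b^2}\le0 .
\]
So \eqref{eq:identity} gives
\begin{equation}\label{eq:necessary}
\int_UK_s(N_3)\,dh(s)\ge0 .
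\end{equation}

(a) Here $f''<0$ near both endpoints, and $\omega_r\to-\infty$ as $r\to0$. Fix $r<r_0$ such that $\omega_r<0$ and $f''<0$ for $1-2r<|x|<1$. If $s\in(-1+b,1-a)$, then $s-y\in(-1,1)$ for all $y\in[-a,b]$, so \eqref{eq:average} applies. Thus $U_r$ makes a nonpositive contribution to \eqref{eq:necessary}. By \eqref{eq:interior}, the rest of $U$ makes a negative contribution for small $\epsilon$. This is a contradiction.

(b) Averaging a least favorable law with its reflection gives a symmetric least favorable law. If it has only two values, then $a=b=\epsilon$. The function $f(s)d^{-4}$ is integrable, so by \eqref{eq:dominate} the region $d\ge2\epsilon$ contributes $t\omega/6+o(t)$ to \eqref{eq:necessary}. The remaining region contributes $O(\epsilon^{\alpha-1})=o(t)$. This contradicts $\omega<0$.

For an example, note that $f''=(\rho^2-\rho')f$. An integration by parts gives
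\[
\omega=\tfrac13E\rho(X)^4-E\rho'(X)^2 .
\]
Take $w(x)$ proportional to $\exp(m^{-1}\cos mx)$. As $m\to\infty$, the first expectation stays bounded and the second tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
(a) Let $J_\kappa<\infty$, and let $x_+$ be the largest point of the support of $X$. Choose $g\in\mathcal H$ that vanishes on $(-\infty,x_+]$ and is positive elsewhere. Then $g(X)=0$ a.s., while $G_g(y)=0$ for $y\le0$ and $G_g(y)>0$ for $y>0$. By \eqref{eq:score}, $\kappa((0,\infty))=0$. In the same way, $\kappa((-\infty,0))=0$.

(b) Let $f$ be the density, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P_X)$. For $y\ne0$ we have $\rho_{\delta_y}=(f(\cdot-y)-f)/(yf)$, so
\[
\langle\rho_\kappa,\rho_{\delta_y}\rangle=E\rho_\kappa(X+y)/y .
\]
If $\rho_\kappa$ has least norm in the convex set of scores, this inner product is at least $J_\kappa$. This proves necessity.

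For sufficiency, let $\nu$ be a probability measure with $J_\nu<\infty$. We claim that
\begin{equation}\label{eq:mixture}
\langle g,\rho_\nu\rangle=\int\langle g,\rho_{\delta_y}\rangle\,\nu(dy)\qquad\text{for all }g\in L^2(P_X).
\end{equation}
For $g\in C_c^\infty$ this is \eqref{eq:score}. It is therefore enough to show that the right side converges absolutely and defines a bounded functional. This is clear for the part $|y|\le1$. The part $|y|>1$ equals $\int g\,(f_+-f_-)\,dx$ plus a multiple of $Eg(X)$, where
\[
f_\pm(x)=\int_{\pm y>1}\frac{f(x-y)}{|y|}\,\nu(dy).
\]
The identity for $g\in C_c^\infty$ thus shows that $(f_+-f_-)/f\in L^2(P_X)$. By monotonicity of the tails, $f_-\le f$ near $+\infty$ and $f_+\le f$ near $-\infty$. Both ratios $f_\pm/f$ are bounded on compact sets. Hence $\min(f_+,f_-)/f$ is bounded, and $f_+/f$ and $f_-/f$ each belong to $L^2(P_X)$. Fubini's theorem now gives \eqref{eq:mixture}.

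The function $y\mapsto\langle\rho_\kappa,\rho_{\delta_y}\rangle$ is a locally uniform limit of functions $G_g$ with $g\in C_c^\infty$. It is therefore continuous, and the assumed inequality extends to $y=0$. Taking $g=\rho_\kappa$ in \eqref{eq:mixture} gives $\langle\rho_\kappa,\rho_\nu\rangle\ge J_\kappa$. By the Cauchy--Schwarz inequality, $J_\nu\ge J_\kappa$.
\end{proof}

\end{document}
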